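# A Short Proof of the Minsum-to-Makespan Reduction for Scheduling Conflicting Jobs

Claude

*Autonomous unpublished manuscript*

Jobs whose conflicts form a graph are to be scheduled, with or without preemption, so that their weighted sum of completion times is small. Gandhi, Halldórsson, Kortsarz and Shachnai (*ACM Trans. on Algorithms, 2008*) reduced this problem to makespan minimization. They assume estimates of the completion times whose weighted sum is at most the optimum and which bound clique lengths within a factor $d$. They also assume an algorithm whose makespan is at most $\rho$ times the length of the longest clique. The resulting approximation ratio is $de\rho$, and $1.796d\rho+0.5$ in the non-preemptive case.

We prove both bounds, under the same assumptions, by integrating one recurrence. The argument applies directly to a deterministic algorithm and uses no probability. It also covers the original randomized algorithm. Together with a known local ratio ordering, it gives non-preemptive ratios of $10.774$ on interval graphs and $3.592k$ on $(k+1)$-claw free graphs, when the number of machines is unlimited.

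## 1. INTRODUCTION

### 1.1 The problems

The input is a graph $G=(V,E)$ on $n$ jobs. Job $v$ has a positive integer length $x_v$ and a weight $w_v\ge0$. A schedule makes $v$ active in $x_v$ of the rounds $1,2,\ldots$, and never makes adjacent jobs active together. Any number of non-adjacent jobs may share a round. If $f_v$ is the last round of $v$, the *cost* of the schedule is $\sum_v w_vf_v$ and its *makespan* is $\max_v f_v$. The least possible cost is $OPT$.

For $U\subseteq V$, we write $x(U)$ and $w(U)$ for the total length and weight of $U$, and $\omega(U)$ for the largest length of a clique in $U$. We put $X=\sum_v w_vx_v$, so that $X\le OPT$.

*Coloring terminology.* Reading rounds as colors turns the problem into preemptive sum multicoloring, pSMC. In npSMC the rounds of each job must be consecutive. Sum coloring, SC, is the case of unit lengths.

### 1.2 Applications

Different resources lead to different graph classes. Sessions that reserve segments of a path give interval graphs, and file transfers between pairs of devices give line graphs. Tasks that lock at most $k$ resources each give intersection graphs of $k$-sets. The latter are *$(k+1)$-claw free*: no vertex has $k+1$ pairwise non-adjacent neighbors. Gandhi et al. [2008] describe further examples.

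### 1.3 Our Results

The main theorem of Gandhi et al. [2008] states that three properties, (P1)–(P3) below, yield the ratio $de\rho$. We reprove it in Section 3, including its bound for each individual job. Their sharper ratios for npSMC and SC follow in Sections 6 and 7. These proofs rely on no outside result.

The original proof draws a random geometric partition, sums a geometric series, and determines the distribution of a job's position within its block. A further step removes the randomness at a loss of $1+\epsilon$. Our proof of the deterministic bound has none of these steps and no such loss.

For specific graph classes, we replace their linear programs and preemptive relaxations by one induction (Section 4). Table I lists the resulting ratios, all attained deterministically in polynomial time. Throughout, $\gamma\approx3.59112$ is the root of $\gamma\ln\gamma=\gamma+1$. We do not revisit their extensions to other models, such as release times or a bounded number of machines.

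| Graph class | Problem | Gandhi et al. [2008] | This paper |
|---|---|---|---|
| Perfect | SC | $\gamma$ | $\gamma$ |
| Perfect | pSMC | $2e+o(1)$ | $2e$ |
| Interval | npSMC | $3\gamma+0.5$ | $3\gamma<10.774$ |
| Line graphs | npSMC | $2\gamma+0.5$ | $2\gamma<7.183$ |
| $k$-sets | npSMC | $\gamma k+0.5$ | $\gamma k$ |
| $(k+1)$-claw free | npSMC | $\gamma k^2/2+0.5$ | $\gamma k$ |

Table I. Approximation ratios, for $k\ge2$.

*Techniques.* Discard the jobs whose estimates are at most $s$. Let $W(s)$ be the weight of the remaining jobs, and $F(s)$ the cost of the best way to run them in blocks. One option is to begin with all remaining estimates up to $es$, so
$$F(s)-F(es)\le de\rho\,s\,W(s).$$
Now divide by $s$ and integrate. The left side collapses to the cost of the whole schedule, and the right side is at most $de\rho\cdot OPT$. A good partition never has to be exhibited.

### 1.4 Related Work

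Geometric blocks were used for minsum scheduling by Hall et al. [1997], and with a random offset by Chakrabarti et al. [1996] and Queyranne and Sviridenko [2002]. The same analysis underlies the recent work of DeHaan and Friggstad [2024] on chordal graphs. Lindermayr et al. [2025] extended the reduction to packing polytopes and groups of jobs. Their LP-based framework has ratio $2e\rho+\epsilon$ and gives $10.874$ on interval graphs.

Goemans and Kleinberg [1998], working on minimum latency, selected the pieces of a solution by a shortest path and ran each piece in its better direction. We use both ideas, and the constant $\gamma$ appears in their work.

The closest analysis comes from online bidding, where the optimal randomized ratio is $e$ [Chrobak et al. 2008]. Degryse et al. [2026] write the expected sum of a randomly shifted sequence of bids as one integral. For the randomized per-job bound alone, their formula would give a proof as short as ours, and unrolling our recurrence recovers that integral. The difference is that we need only an inequality satisfied by the best partition, so the deterministic theorem is reached without any random sequence. The cancellation we use is the classical one in Frullani's integral.

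The ordering in Section 4 is the primal-dual algorithm of Mastrolilli et al. [2010] for concurrent open shop, with cliques or neighborhoods in place of machines. We present it in the local ratio form of Bar-Yehuda and Even [1985]. Inequality (7) is a standard load inequality; see Eastman et al. [1964] and Queyranne [1993]. Offsetting a positive additive term by a negative one, as we do in Theorem 6.2, is also used by Rohwedder and Schnaars [2026].

## 2. BLOCKS AND THE META-ALGORITHMS

### 2.1 Scheduling in blocks

Fix a deterministic polynomial-time algorithm $\mathcal A$ that schedules any given set $U\subseteq V$, without preemption if the problem requires it. Let $\mathcal A(U)$ be the makespan of this schedule and $c(U)$ its cost. Both are zero when $U$ is empty.

We split $V$ into *blocks* and run them one after another, each according to $\mathcal A$. Putting a block $B$ in front of a schedule for a disjoint set $R$ raises the cost by
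$$c(B)+\mathcal A(B)\,w(R).\tag{1}$$

The split is guided by estimates $f_v^*\ge1$, as in [Gandhi et al. 2008]. Given a parameter $\beta>1$, define
$$V_{>s}=\{v:f_v^*>s\},\qquad W(s)=w(V_{>s}),\qquad B(s)=\{v:s<f_v^*\le\beta s\}.$$
We also put
$$OPT^*=\sum_v w_vf_v^*=\int_0^\infty W(s)\,ds.$$

### 2.2 The meta-algorithms

The deterministic algorithm sorts the jobs and cuts the list in the cheapest way. Below, $[i,j]$ denotes the set of jobs $i,\ldots,j$.

**Algorithm DET**

(i) Number the jobs $1,\ldots,n$ in nondecreasing order of $f^*_v$.

(ii) Set $D_{n+1}=0$, and for $i=n,\ldots,1$ compute
$$D_i=\min_{i\le j\le n}\big\{c([i,j])+\mathcal A([i,j])\,w([j+1,n])+D_{j+1}\big\}.$$

(iii) Output a sequence of blocks attaining $D_1$.

By (1), the output has cost $D_1$. The algorithm makes $O(n^2)$ calls to $\mathcal A$ and does not depend on $\beta$.

The algorithm **ALG** of Gandhi et al. instead draws $\alpha$ uniformly from $[0,1)$ and sets $s=\beta^{\alpha-1}$. It then runs $B(s),B(\beta s),B(\beta^2s),\ldots$ until no job remains.

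## 3. PROPERTIES OF $\mathcal A$ AND THE ESTIMATES

### 3.1 The three properties

The hypotheses of Gandhi et al. involve parameters $d,\rho\ge1$. Here $B$ ranges over the blocks that ALG can form, namely the nonempty sets $B(s)$ with $s\ge1/\beta$.

**(P1)** $OPT^*\le OPT$.

**(P2)** $\omega(B)\le d\cdot\max_{v\in B}f_v^*$.

**(P3)** $\mathcal A(B)\le\rho\cdot\omega(B)$.

We use (P2) and (P3) only through the following consequence, in which $K=d\rho$:
$$\mathcal A(B(s))\le K\beta s\qquad\text{for all }s\ge1/\beta.\tag{2}$$

### 3.2 The approximation ratio

The next statement contains Theorems 3.1 and 3.3 of [Gandhi et al. 2008].

**THEOREM 3.1.** *Suppose that (2) holds. Then the cost of DET and the expected cost of ALG are at most $K\frac{\beta}{\ln\beta}\,OPT^*$. Under ALG, each job $v$ has expected completion time at most $K\frac{\beta}{\ln\beta}f_v^*$.*

*In particular, if (P1)–(P3) hold with $\beta=e$, both algorithms have approximation ratio $de\rho$.*

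PROOF. Consider DET, and let $Z=D_1$ be its cost. Each set $V_{>s}$ is a suffix $[i,n]$ of the sorted list, possibly empty. Put $F(s)=D_i$. The set $B(s)$ is either empty or one of the candidates for the first block in step (ii), and removing it leaves $V_{>\beta s}$. Hence
$$F(s)-F(\beta s)\le c(B(s))+\mathcal A(B(s))\,W(\beta s).\tag{3}$$
Since $c(B)\le\mathcal A(B)w(B)$, the right side is at most $\mathcal A(B(s))W(s)\le K\beta sW(s)$.

The step function $F$ equals $Z$ on $[1/\beta,1)$ and vanishes for large $s$. The measure $ds/s$ is unchanged by scaling, so
$$\int_{1/\beta}^\infty\big(F(s)-F(\beta s)\big)\frac{ds}{s}=\int_{1/\beta}^{1}F(s)\frac{ds}{s}=Z\ln\beta.\tag{4}$$
Therefore $Z\ln\beta\le K\beta\int_0^\infty W(s)\,ds=K\beta\cdot OPT^*$, as required.

For ALG, let $Z$ be the expected cost, and let $F(s)$ be the cost of running $B(s),B(\beta s),\ldots$. Then (3) is an equality, by (1). Equation (4) also holds, its last step now being the substitution $s=\beta^{\alpha-1}$. The same bound follows. For the claim about a single job $v$, keep the schedules of ALG fixed and evaluate them with weight $1$ on $v$ and $0$ elsewhere. □

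## 4. OBTAINING THE ESTIMATES WITHOUT AN LP

The main theorem is now proved. To apply it to a graph class, we need estimates.

A *$k$-bottleneck rule* finds in polynomial time, for each nonempty $U\subseteq V$, a nonempty set $C(U)\subseteq U$ with two properties:

- $C(U)$ contains no $k+1$ pairwise non-adjacent jobs.
- The *load* $\Lambda(U)=x(C(U))$ is monotone, that is, $\Lambda(U)\le\Lambda(U')$ whenever $U\subseteq U'$.

For example, if longest cliques can be found in polynomial time, choosing one is a 1-bottleneck rule with $\Lambda=\omega$.

**Algorithm PEEL**

Start with $U=V$ and a working copy of the weights. Repeat the following until $U$ is empty.

(i) Let $C=C(U)$. Choose $u\in C$ minimizing $w_u/x_u$, and call this minimum $\lambda$.

(ii) Subtract $\lambda x_v$ from $w_v$ for each $v\in C$.

(iii) Set $g_u=\Lambda(U)$ and delete $u$ from $U$.

The ratios $w_v/x_v$ stay nonnegative and change only by subtracting one from another. They therefore keep a common denominator, and PEEL runs in polynomial time.

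**LEMMA 4.1.** *Given a $k$-bottleneck rule, PEEL produces values $g_v\ge1$ such that $\Lambda(B)\le\max_{v\in B}g_v$ for every nonempty $B\subseteq V$. Moreover, with the original weights, the completion times $f_v$ of any schedule satisfy*
$$\sum_v w_v\Big(\frac{g_v}{k}+x_v\Big)\le2\sum_v w_vf_v.\tag{5}$$

PROOF. Each $g_v$ is the length of a nonempty set, so $g_v\ge1$. If $u$ is the first job of $B$ to be deleted, then $B\subseteq U$ at that step. Thus $\Lambda(B)\le\Lambda(U)=g_u$.

A job has working weight zero when it is deleted. The original weight vector is therefore the sum of the vectors subtracted in step (ii). As (5) is linear in the weights, it suffices to prove it for each of these vectors. In a given step, monotonicity gives $g_v\le\Lambda(U)=x(C)$ for all $v\in C$, so
$$\sum_{v\in C}x_v\Big(\frac{g_v}{k}+x_v\Big)\le\frac{x(C)^2}{k}+\sum_{v\in C}x_v^2.\tag{6}$$

Identify round $i$ with the interval $(i-1,i]$. Job $v$ is then active on a set $T_v\subseteq[0,f_v]$ of measure $x_v$. The sets $T_v$ with $v\in C$ have total measure $x(C)$ and cover no point more than $k$ times. Consequently,
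$$\frac{x(C)^2}{k}=k\int_0^{x(C)/k}2t\,dt\ \le\ \sum_{v\in C}\int_{T_v}2t\,dt\ \le\ \sum_{v\in C}\big(2x_vf_v-x_v^2\big).\tag{7}$$
The last inequality compares $T_v$ with $[f_v-x_v,f_v]$. By (7), the right side of (6) is at most $2\sum_{v\in C}x_vf_v$. Multiplying by $\lambda\ge0$ and summing over the steps gives (5). □

For the longest clique rule, the values $(g_v+x_v)/2$ thus satisfy (P1) and (P2) with $d=2$. It is slightly better to use $g_v$ itself, for which the lemma reads as follows.

**COROLLARY 4.2.** *Suppose that a $k$-bottleneck rule is given and that $\mathcal A(U)\le\rho\Lambda(U)$ for all nonempty $U$. Then the estimates $f_v^*=g_v$ satisfy (2) with $K=\rho$ for every $\beta>1$, and*
$$OPT^*+kX\le2k\cdot OPT.$$

## 5. AN APPLICATION TO PREEMPTIVE SCHEDULING

For a perfect graph with integer lengths, Grötschel et al. [1993] find in polynomial time both a longest clique and an optimal weighted coloring. The latter is a preemptive schedule whose makespan equals the length of that clique. It is represented as a list of independent sets with integer multiplicities. These two subroutines use the ellipsoid method.

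Induced subgraphs of perfect graphs are perfect, so Corollary 4.2 applies with $k=\rho=1$. Theorem 3.1 with $\beta=e$ bounds the cost of DET by $e\cdot OPT^*\le2e\cdot OPT$.

**THEOREM 5.1.** *On perfect graphs, pSMC has a deterministic $2e$-approximation algorithm.*

## 6. NON-PREEMPTIVE SCHEDULING

### 6.1 Sharpening Theorem 3.1

Reversing a non-preemptive schedule of $B$ in time preserves its makespan. It changes a completion time $f_v$ into $\mathcal A(B)-f_v+x_v$. From now on, let $\mathcal A$ return the cheaper of the two directions. Averaging their costs gives
$$c(B)\le\tfrac12\mathcal A(B)\,w(B)+\tfrac12\sum_{v\in B}w_vx_v.\tag{8}$$

**THEOREM 6.1.** *Suppose that $\mathcal A$ is non-preemptive and that (2) holds with $\beta=\gamma$. Let $Z$ be the cost of DET or the expected cost of ALG, with each block run in its cheaper direction. Then*
$$Z\le\frac{\gamma K}{2}\,OPT^*+\frac X2-\frac{K\,w(V)}{\ln\gamma}.\tag{9}$$
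*In particular, (P1)–(P3) with $\beta=\gamma$ give the ratio $\gamma d\rho/2+1/2\le1.796d\rho+0.5$ for npSMC.*

PROOF. Take $F$ from the proof of Theorem 3.1, and put $H(s)=F(s)-\frac12\sum_{v\in V_{>s}}w_vx_v$. By (3), (8) and (2),
$$H(s)-H(\gamma s)\le\tfrac12K\gamma s\,\big(W(s)+W(\gamma s)\big).$$
On $[1/\gamma,1)$ we have $H=F-X/2$. Dividing by $s$ and integrating as in (4), we obtain
$$\Big(Z-\frac X2\Big)\ln\gamma\le\frac K2\int_{1/\gamma}^\infty\gamma\big(W(s)+W(\gamma s)\big)\,ds=\frac K2\sum_v w_v\big((\gamma f_v^*-1)+(f_v^*-1)\big).$$
This is (9), because $\gamma+1=\gamma\ln\gamma$. The ratio follows from (P1) and $X\le OPT$. □

### 6.2 Removing the additive term

With the estimates of Section 4, the term $X/2$ can be absorbed.

**THEOREM 6.2.** *Suppose that a $k$-bottleneck rule is given, along with a non-preemptive algorithm satisfying $\mathcal A(U)\le\rho\Lambda(U)$ for all nonempty $U$, where $\rho\ge1$. Then PEEL followed by DET is a $\gamma k\rho$-approximation algorithm for npSMC.*

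PROOF. By (9), Corollary 4.2 and $\gamma k\rho\ge1$,
$$Z\le\frac{\gamma\rho}{2}\,OPT^*+\frac X2\le\frac{\gamma\rho}{2}\,(OPT^*+kX)\le\gamma k\rho\cdot OPT.\qquad\square$$

### 6.3 Results for graph classes

*Claw free graphs, $k$-sets and line graphs.* Let $G$ be $(k+1)$-claw free, and let $N[v]$ consist of $v$ and its neighbors. Take $C(U)$ to be a longest set of the form $N[v]\cap U$ with $v\in U$. An independent subset of $N[v]$ has at most $k$ elements, and the load is monotone. This is therefore a $k$-bottleneck rule.

For $\mathcal A$ we use greedy list scheduling, as in [Coffman et al. 1985]. At time zero and at each completion, scan the waiting jobs and start every one that has no running neighbor. Until $v$ finishes, some job of $N[v]\cap U$ is active in every round. Hence $\mathcal A(U)\le\Lambda(U)$, and Theorem 6.2 applies with $\rho=1$.

A set of size at most $k$ meets at most $k$ pairwise disjoint sets. Intersection graphs of $k$-sets are thus included, and line graphs are the case $k=2$.

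**THEOREM 6.3.** *The problem npSMC has a deterministic $\gamma k$-approximation algorithm on $(k+1)$-claw free graphs, and hence on intersection graphs of $k$-sets. On line graphs the ratio is $2\gamma<7.183$.*

*Interval graphs.* A sweep over the intervals finds a longest clique. The dynamic storage allocation algorithm of Gergov [1999] produces, in polynomial time, a non-preemptive schedule of any $U$ with makespan at most $3\omega(U)$. Theorem 6.2 applies with $k=1$ and $\rho=3$.

**THEOREM 6.4.** *On interval graphs, npSMC has a deterministic approximation algorithm with ratio $3\gamma<10.774$.*

## 7. JOBS OF UNIT LENGTH

The bound of Gandhi et al. for sum coloring is already contained in (9).

**THEOREM 7.1.** *If all lengths are $1$ and (P1)–(P3) hold with $\beta=\gamma$, then the algorithms of Theorem 6.1 have ratio $\gamma d\rho/2\le1.796d\rho$.*

PROOF. Here $X=w(V)$, $K=d\rho\ge1$ and $\ln\gamma<2$. The last two terms of (9) therefore have a nonpositive sum. □

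Finally, a schedule of unit jobs is automatically non-preemptive. Theorem 6.2 with the subroutines of Section 5 thus gives the ratio $\gamma$ for SC on perfect graphs, which completes Table I.
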